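# Precision and Recall Curves Are Easier to Estimate Than Their Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sykes, Simon, Rabin and Fadili proved that each point of the Precision and Recall (PR) curve of two subgaussian distributions on $\mathbb R^d$ with $W^{1,1}$ densities can be estimated from $N$ samples at rate $N^{-1/(d+2)}$. Under the same assumptions, we show that the curve as a whole can be estimated polynomially faster. We determine the minimax rate in every $L^r$ loss, logarithms included. Its exponent is $\min\{\frac1{d+1},\frac{1+1/r}{d+2}\}$. One estimator attains all these rates, whereas the kernel plug-in estimator misses the exponent for every $1<r<\infty$, whatever its bandwidth. We deduce the exact minimax rate for the area under the curve. We also show that, for $d\ge2$ and each fixed pair of distributions, the pointwise risk is at most $N^{-1/(d+1)+o(1)}$ outside a set of slopes of Hausdorff dimension at most $1/(d+1)$.

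## 1 Introduction

### 1.1 Problem Statement

The PR curve compares a target distribution $P$ with a generated distribution $Q$ (Sajjadi et al., 2018; Simon et al., 2019). For densities $p,q$, the Precision and Recall at slope $\lambda>0$ are
$$\alpha_\lambda=\int\min(\lambda p,q)\,dx,\qquad \beta_\lambda=\alpha_\lambda/\lambda .$$
We observe $N$ independent samples from each distribution and ask how accurately the curve can be recovered.

### 1.2 Context

Sykes et al. (2025, Theorem 6) work on the class $\mathcal M_{R,K}$ of pairs of $K$-subgaussian distributions whose densities have $W^{1,1}$ seminorm at most $R$. For a plug-in estimator based on kernel density estimation (KDE), they prove
$$\sup_{\mathcal M_{R,K}}\ \sup_{\lambda>0}\ \mathbb E\,\frac{|\hat\alpha^{\rm TV}_\lambda-\alpha_\lambda|}{1+\lambda}=O\big(N^{-1/(d+2)}\big).\tag{1}$$
They expect this rate to be optimal up to logarithms. This agrees with what is known about $L^1$ functionals in Gaussian and discrete models, where approximation methods gain only logarithmic factors (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018; Han, Jiao and Mukherjee, 2020). Bounds for the related divergence frontiers are given by Liu et al. (2021) and Pillutla et al. (2023), mainly for discrete or quantized distributions.

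The bound (1) treats one slope at a time. In their experiments, however, Sykes et al. judge an estimated curve by its Intersection over Union (IoU) with the true one, and summarize it by the area under the curve (AuC). Both criteria integrate over slopes.

### 1.3 Contributions and Link to Prior Works

A slope $\lambda$ is hardest when much of the mass has likelihood ratio close to $\lambda$, and this cannot happen at many slopes at once. In classification, margin conditions rule out such concentration by assumption (Audibert and Tsybakov, 2007). We add no assumption to those of (1), and obtain the following results.

- Theorem 1 gives the minimax rate on $\mathcal M_{R,K}$ in every $L^r$ loss. The endpoint $r=\infty$ implies (1), with the expected logarithmic gain. The main content is the case $r<\infty$, where the exponent improves and has an elbow at $r=d+1$.
- Proposition 7 shows that no bandwidth makes the estimator of (1) optimal for $1<r<\infty$.
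- Corollaries 8 and 9 cover area, IoU and AuC, and improve the exponent of (1) itself at all slopes outside a small set.

The closest result is that of Han, Jiao, Weissman and Wu (2020) on the entropy of a density. Their lower bound, taken at first-order $L^1$ smoothness and subgaussian tails, has the same form as our rate for $r\le d+1$. Their upper bound concerns that one scalar and requires smoothness in $L^p$ with $p\ge2$.

Several of our tools have known origins. Unbiased estimation of an analytic surrogate and lower bounds by moment matching go back to Lepski et al. (1999); we use the Poisson versions, as in Wu and Yang (2016). Square-root coordinates appear in Jiao et al. (2018), and complex-analytic bounds on mixtures in Polyanskiy and Wu (2019). Truncating different terms of a functional at different resolutions is familiar from cubic functionals (Kerkyacharian and Picard, 1996).

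The new step is to split the curve-valued integrand by frequency and by density level, and to give each piece its own bandwidth. A weighted Poincaré inequality then sums the biases with no logarithmic loss.

## 2 A Multiscale Framework for Estimating PR Curves

### 2.1 Notations

- $P$ is $K$-subgaussian if $\mathbb E e^{\langle\theta,X-\mathbb EX\rangle}\le e^{K^2|\theta|^2/2}$ for $X\sim P$ and all $\theta\in\mathbb R^d$.
- $\mathcal M_{R,K}$ is the set of pairs of $K$-subgaussian distributions with densities $p,q\in W^{1,1}(\mathbb R^d)$ such that $\int|\nabla p|\le R$ and $\int|\nabla q|\le R$.
- $(z)_k=z(z-1)\cdots(z-k+1)$, and $\wedge,\vee$ denote minimum and maximum.
- Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,R,K,r$. Throughout, $N$ exceeds such a constant.

### 2.2 PR Curves and Their Losses

Put $t=\lambda/(1+\lambda)\in(0,1)$. We normalize Precision as in (1):
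$$B(t)=\frac{\alpha_\lambda}{1+\lambda}=\int F(p(x),q(x))(t)\,dx,\qquad F(p,q)(t)=tp\wedge(1-t)q .$$
Thus $F$ takes its values in a space of curves, and $0\le B(t)\le t\wedge(1-t)$.

Let $d\tau=d\lambda/\lambda=dt/(t(1-t))$, and let $\|\cdot\|_r$ be the norm of $L^r(\tau)$. We also use
$$[g]_r=\sup\Big\{\int|g|\,d\nu:\ \nu\ge0,\ \nu(I)\le\tau(I)^{1/r}\text{ for all open intervals }I\Big\}.$$
By Hölder duality, $\|g\|_r\le[g]_r$, with equality for $r=1$.

### 2.3 The Estimator

**Band-limited surrogates.** Fix a real radial Schwartz function $\varphi$ on $\mathbb R^2$ whose Fourier transform equals $1$ near the origin and is supported in the unit ball. Set $\varphi_\omega=\omega^2\varphi(\omega\,\cdot)$ and $\Phi(a,b)=F(a^2,b^2)$. The convolution $\Phi*\varphi_\omega$ is entire and even in each variable. Hence
$$F_\omega(a^2,b^2)=\Phi*\varphi_\omega(a,b)-\Phi*\varphi_\omega(0,0),\qquad D_\omega=F_\omega-F_{2^{-d/2}\omega}$$
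define entire functions of $(p,q)$ that vanish at the origin.

**Scales.** Let $n=10^{-4}N\log N$. For $j\ge0$, define
$$h_j=2^{-j}n^{-\frac1{d+2}},\qquad \omega_j^2=nh_j^d,\qquad V_j=(1+j)^{d/2},\qquad u_j=2^{-j(d+2)}V_j^{-2},$$
$$\delta_j=(\omega_j^2u_j)^{-1/2}=h_02^{j(d+1)}V_j=V_j/(nh_j^{d+1}).$$
Let $J$ be the largest index with $\delta_J\le1$. Then
$$J\asymp\log N,\qquad h_J\asymp(V_J/n)^{1/(d+1)},\qquad V_J\,\omega_J^{-2}\le h_J.\tag{2}$$
With the entire cutoff $\chi(x)=(1-\sin^2(\sqrt x)/x)^2$, the pieces of the integrand are
$$G_J=F_{\omega_J},\qquad G_j(p,q)=\chi(p/u_j)\,\chi(q/u_j)\,D_{\omega_j}(p,q)\quad(0\le j<J).$$

**Unbiased estimation.** For an entire function $G=\sum g_{kl}p^kq^l$ and integers $z,z'\ge0$, define the finite sum
$$U_MG(z,z')=\sum_{k,l}g_{kl}\,(z)_k(z')_l\,M^{-k-l}.$$
Draw independent $N_1,N_2\sim{\rm Poi}(N/2)$. Keep the first $N_1$ samples from $P$ and the first $N_2$ samples from $Q$. Let $\mathcal C_j$ be the grid of cubes of side $h_j$, and let $Z_C,Z_C'$ count the retained samples in a cube $C$. With $M_j=Nh_j^d/2$, set
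$$\tilde B=\sum_{j=0}^Jh_j^d\sum_{C\in\mathcal C_j}U_{M_j}G_j(Z_C,Z'_C),\qquad \hat B(t)=0\vee\big(\tilde B(t)\wedge t\wedge(1-t)\big).$$
If $N_1\vee N_2>N$, set $\hat B=0$ instead. Finally, put $\hat\alpha_\lambda=(1+\lambda)\hat B(t)$.

Empty cubes contribute zero, so all sums are finite. The estimator does not depend on $R$, $K$ or $r$.

## 3 Minimax Guarantees

### 3.1 Exact Rates in Every $L^r$ Loss

**Theorem 1.** *Let $d\ge1$, $R,K>0$ and $1\le r\le\infty$. Define*
$$\varepsilon_r(N)=\begin{cases}N^{-1/2}+\Big(\dfrac{(\log N)^{d/2-1}}{N}\Big)^{\frac1{d+1}},&1\le r\le d+1,\\[3mm](N\log N)^{-\frac{1+1/r}{d+2}},&d+1<r\le\infty.\end{cases}$$

1. *The estimator of Section 2.3 satisfies*
$$\sup_{\mathcal M_{R,K}}\mathbb E\|\hat B-B\|_r\lesssim\varepsilon_r(N).$$
*If $d\ge2$ and $r>d+1$, the same holds for the stronger norm $[\cdot]_r$.*

2. *There is a constant $C_d$ such that, if $RK\ge C_d$,*
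$$\inf_{\check B}\sup_{\mathcal M_{R,K}}\mathbb E\|\check B-B\|_r\gtrsim\varepsilon_r(N),$$
*where the infimum is over all estimators.*

Some condition on $RK$ is needed in part 2, because the class is empty when $RK$ is small.

The proof rests on four lemmas. For the analysis, extend both samples to infinite sequences, so that $\tilde B$ is always defined. Let $p_j,q_j$ be the functions obtained by averaging $p,q$ over each cube of $\mathcal C_j$. On each grid, the counts are independent Poisson variables with means $M_jp_j$ and $M_jq_j$. Write
$$\tilde B-B=\xi-\mathcal A-\sum_{j=0}^JT_j,\tag{3}$$
where
$$\mathcal A=\int\Big(F-\sum_jG_j\Big)(p,q)\,dx,\qquad T_j=\int\big(G_j(p,q)-G_j(p_j,q_j)\big)\,dx,$$
and $\xi=\tilde B-\sum_j\int G_j(p_j,q_j)\,dx$.

Put $e_r=h_J$ for $r\le d+1$ and $e_r=h_0^{1+1/r}$ for $r>d+1$. By (2), $h_J\lesssim e_r\lesssim\varepsilon_r(N)$.

**Lemma 2 (Approximation bound).** *If $r=1$ or $r\ge d+1$, then $[\mathcal A]_r\lesssim e_r$.*

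**Lemma 3 (Discretization bound).** *For every $r$, $\sum_{j=0}^J[T_j]_r\lesssim e_r$.*

Both are proved in Appendix B.

**Lemma 4 (Deviation bound).** *We have $\mathbb E\|\xi\|_\infty\lesssim N^{-9/20}\log^2N$. If $d=1$, then also $\mathbb E(\|\xi\|_1+\|\xi\|_2)\lesssim N^{-1/2}$.*

The proof is in Appendix C.

**Lemma 5 (Lower bounds).** *Let $RK\ge C_d$. For every $r$, the minimax risk in $\|\cdot\|_r$ is at least a constant times each of*
$$N^{-1/2},\qquad \big((\log N)^{d/2-1}/N\big)^{\frac1{d+1}},\qquad (N\log N)^{-\frac{1+1/r}{d+2}}.$$
*The first two bounds also hold for estimating ${\rm AuC}=\frac12\int_0^\infty\alpha_\lambda^2\lambda^{-2}d\lambda$ in absolute error.*

The proof is in Appendix D.

**Proof of Theorem 1.** Part 2 is Lemma 5. For part 1, it suffices to treat $r=1$ and $r\ge d+1$, since $\|g\|_r\le\|g\|_1+\|g\|_{d+1}$ in between.

The event $N_1\vee N_2>N$ has exponentially small probability, and the loss is bounded. Outside this event, (3) and the clipping give
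$$|\hat B-B|\le\Big|\mathcal A+\sum_jT_j\Big|+\big(|\xi|\wedge t\wedge(1-t)\big).$$
Lemmas 2 and 3 control the first term.

For a constant $y\ge0$, the curve $y\wedge t\wedge(1-t)$ has variation at most $2y$ and $L^1(\tau)$ norm $O(y\log N+1/N)$. Take $y=\|\xi\|_\infty$. By inequality (4) below and Lemma 4, the expected $[\cdot]_r$ norm of the second term is $O(N^{-2/5})$. This is negligible when $d\ge2$.

Now let $d=1$. For $r\in\{1,2\}$, use the second part of Lemma 4. For $r>2$, Hölder's inequality gives
$$\mathbb E\|\xi\|_r\le(\mathbb E\|\xi\|_2)^{2/r}(\mathbb E\|\xi\|_\infty)^{1-2/r}\lesssim N^{-\frac{1+1/r}3-\frac{1-2/r}{15}}\lesssim\varepsilon_r(N).\qquad\blacksquare$$

**Remark 6.** The elbow can be read informally from the construction in Appendix D. Perturb a mass $\eta$ by relative amounts of order $\delta$ on cubes of side $h$. The curve moves by $\eta\delta$ on an interval of length $\delta$. Smoothness requires $\eta\delta\lesssim h$, and the perturbation cannot be resolved when $N\eta h^d\delta^2\lesssim1$. Up to logarithms, the resulting loss is $N^{-1/(d+1)}\delta^{1/r-1/(d+1)}$. Large perturbations of a small mass therefore dominate when $r<d+1$, and small perturbations of the bulk dominate when $r>d+1$.

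### 3.2 Suboptimality of the KDE Plug-in

Let $\hat B_\sigma=\int F(\hat p,\hat q)\,dx$, where $\hat p,\hat q$ are the KDEs with the uniform kernel on the ball of radius $\sigma$. This is the estimator of (1).

**Proposition 7.** *If $RK\ge C_d$, then*
$$\inf_{\sigma>0}\sup_{\mathcal M_{R,K}}\mathbb E\|\hat B_\sigma-B\|_r\gtrsim N^{-\frac{1+1/r}{2+d(1+1/r)}}.$$

The proof is in Appendix D.3. For $1<r<\infty$, this exponent is strictly smaller than both $\frac1{d+1}$ and $\frac{1+1/r}{d+2}$.

## 4 A Bridge Towards the Usual Criteria

### 4.1 Area, IoU and AuC

Up to a null set, the region under the PR curve is
$${\rm PRD}=\{s\,(t,1-t):\ 0<t<1,\ 0\le s\le\rho(t)\},\qquad \rho(t)=\frac{B(t)}{t(1-t)}\le2.$$
The area element is $s\,ds\,dt$, so this region has area $\frac12\int\rho^2dt={\rm AuC}$. Define $\hat\rho$ and $\widehat{\rm PRD}$ in the same way from $\hat B$.

**Corollary 8.** *Uniformly on $\mathcal M_{R,K}$,*
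$$\mathbb E\,{\rm area}(\widehat{\rm PRD}\,\triangle\,{\rm PRD})\lesssim\varepsilon_1(N),$$
*and $\mathbb E(1-{\rm IoU})\lesssim\varepsilon_1(N)/{\rm AuC}$ when ${\rm AuC}>0$. If $RK\ge C_d$, the minimax risks for the area of the symmetric difference and for the AuC are both of exact order $\varepsilon_1(N)$.*

**Proof.** The symmetric difference has area $\frac12\int|\hat\rho^2-\rho^2|\,dt\le2\|\hat B-B\|_1$. For any estimated set, the area of the symmetric difference bounds the error in AuC, and the union has area at least AuC. Apply Theorem 1 and Lemma 5. $\blacksquare$

For $d=1$ the rate is the parametric $N^{-1/2}$, against $N^{-1/3}$ in (1). For $d=2$ it is exactly $N^{-1/3}$, against $N^{-1/4}$.

### 4.2 Back to a Fixed Slope

Run the estimator on the first $2^{\lfloor\log_2N\rfloor}$ points of each sample, and let $\mathcal R_N(\lambda)=\mathbb E|\hat\alpha_\lambda-\alpha_\lambda|$.

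**Corollary 9.** *Let $d\ge2$, $(P,Q)\in\mathcal M_{R,K}$ and $\frac1{d+2}\le\gamma<\frac1{d+1}$. The set*
$$E_\gamma=\{\lambda>0:\ \limsup_N N^\gamma\mathcal R_N(\lambda)>0\}$$
*has Hausdorff dimension at most $(d+2)\gamma-1$. In particular, $\mathcal R_N(\lambda)\le N^{-1/(d+1)+o(1)}$ outside a set of dimension at most $1/(d+1)$.*

**Proof.** Each $\mathcal R_N$ is continuous, so $E_\gamma$ is Borel. Suppose its dimension is larger than claimed. Choose $s$ with
$$(d+2)\gamma-1<s<\min\{\dim E_\gamma,\ 1/(d+1)\}.$$
Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set of positive $s$-dimensional Hausdorff measure carries a nonzero measure $\nu$ with $\nu(I)\le|I|^s$ for all intervals $I$. Apply it in the coordinate $\log\lambda$. Theorem 1 with the norm $[\cdot]_{1/s}$ gives
$$\int\sum_k2^{k\gamma}\frac{\mathcal R_{2^k}(\lambda)}{1+\lambda}\,d\nu\lesssim\sum_k2^{k(\gamma-\frac{1+s}{d+2})}<\infty .$$
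Hence $\nu(E_\gamma)=0$, a contradiction. For the last claim, take a countable union with $\gamma\uparrow1/(d+1)$. $\blacksquare$

The exceptional set depends on $(P,Q)$. Appendix D.2 shows that the exponent $1/(d+2)$ cannot be improved uniformly over the class at $\lambda=1$.

## 5 Conclusion

On the class of Sykes et al., the exponent $1/(d+2)$ describes the worst slope. The area under the curve and all $L^r$ losses with $r\le d+1$ have minimax exponent $1/(d+1)$, and one estimator is optimal for every $r$.

The constants were not optimized, and we make no claim about performance at practical sample sizes. Higher-order smoothness and the sharpness of the dimension bound in Corollary 9 are not treated here.

## Appendix A. Properties of the Surrogates

Let $\mathbb H$ be the Hilbert space of absolutely continuous curves on $[0,1]$ that vanish at both ends and have finite norm $\|g\|_{\mathbb H}=(\int|g'|^2dt)^{1/2}$. We complexify it when needed. The map $\Phi$ is continuous into $\mathbb H$ and $\|\Phi(v)\|_{\mathbb H}\le|v|^2$, so the surrogates are $\mathbb H$-valued. Put
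$$\|g\|_{\rm var}=\int_0^1|g'|\,dt,\qquad \|g\|_*=\|g\|_{\rm var}+\sup_t\frac{|g(t)|}{\sqrt{t(1-t)}}.$$
These norms and $\|g\|_1$ are all $O(\|g\|_{\mathbb H})$. Moreover,
$$[g]_r\le\|g\|_1^{1/r}\,\|g\|_{\rm var}^{1-1/r}.\tag{4}$$
To see this, let $k(y)$ be the number of components of $\{|g|>y\}$. Then $\int_0^\infty k(y)\,dy\le\|g\|_{\rm var}$. Any $\nu$ allowed in $[g]_r$ satisfies $\nu(|g|>y)\le k(y)^{1-1/r}\tau(|g|>y)^{1/r}$. Integrate in $y$ and apply Hölder's inequality.

**Increments of $\Phi$.** For $v=(a,b)$ and $w$ in $\mathbb R^2$,
$$\|\Phi(v-w)-\Phi(v)\|_{\rm var}\lesssim|w|\,(|a|\wedge|b|+|w|),\qquad\|\Phi(v-w)-\Phi(v)\|_*\lesssim|w|\,(|v|+|w|).\tag{5}$$
Indeed, if $|a'|>|a|$, then $\Phi(a',b)-\Phi(a,b)$ is a tent function of height
$$\frac{(a'^2-a^2)\,b^2}{a'^2+b^2}\le2|a'-a|\,(|a'|\wedge|b|).$$
Changing one coordinate at a time gives the first bound. The second then follows from $|\nabla_v\Phi(v)(t)|\le2\sqrt{t(1-t)}\,|v|$, which holds for almost every $v$.

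**Linearization of $F$.** Given $\tilde p,\tilde q>0$, let $L(p,q)(t)$ equal $tp$ for $t\le\tilde q/(\tilde p+\tilde q)$, and $(1-t)q$ otherwise. Then $L$ is linear, $L\ge F$, and $L=F$ at $(\tilde p,\tilde q)$. Write ${\rm kl}(x,y)=x\log(x/y)-x+y$, which lies in $[0,(x-y)^2/y]$. Direct integration gives
$$\|(L-F)(p,q)\|_1={\rm kl}(p,\tilde p)+{\rm kl}(q,\tilde q)-{\rm kl}(p+q,\tilde p+\tilde q)\le{\rm kl}(p,\tilde p)+{\rm kl}(q,\tilde q).\tag{6}$$
This is the classical representation of the logarithmic loss by cost-weighted losses (see Reid and Williamson, 2011).

**Lemma 10.** *For $p,q\ge0$, write $\mu=p+q$, $m=p\wedge q$ and $\vartheta=\frac12(1-\frac1r)$.*

1. *If $G=F-F_\omega$ or $G=D_\omega$, then $[G(p,q)]_r\lesssim\min\{\mu,\ \omega^{-2}(1+\omega^2m)^\vartheta\}$.*
2. *$\|\partial_pF_\omega(p,q)\|_{\rm var}\lesssim1$ and $[\partial_pD_\omega(p,q)]_r\lesssim(1+\omega^2p)^{-1/(2r)}$. The symmetric bounds hold for $\partial_q$.*
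3. *For $\zeta\in\mathbb C^2$, write $\zeta^2=(\zeta_1^2,\zeta_2^2)$ and $\Lambda=e^{2\omega|{\rm Im}\,\zeta|}$. Then*
$$\|F_\omega(\zeta^2)\|_{\mathbb H}\lesssim|\zeta|^2\Lambda,\qquad\|\nabla_\zeta F_\omega(\zeta^2)\|_*\lesssim|\zeta|\Lambda,$$
$$\|D_\omega(\zeta^2)\|_*\lesssim\omega^{-1}|\zeta|\Lambda,\qquad\|D_\omega(\zeta^2)\|_1\lesssim\omega^{-2}\Lambda.$$

**Proof.** Since $F_\omega(p,q)=\omega^{-2}F_1(\omega^2p,\omega^2q)$, we may take $\omega=1$.

*Kernels.* Let $\psi=\varphi-\varphi_{2^{-d/2}}$, and let $k$ be a derivative of order at most two of $\varphi$ or $\psi$. The Fourier transform of $k(\cdot+iy)$ is $e^{-\langle y,s\rangle}\hat k(s)$, which is smooth and supported in the unit ball. Integration by parts gives $|k(w+iy)|\lesssim e^{2|y|}(1+|w|)^{-8}$. Also,
$$\Phi*k(v+iy)=\int\Phi(v-w)\,k(w+iy)\,dw .$$
The kernel $\varphi$ reproduces polynomials. The shifted kernels built from $\psi$ annihilate polynomials. Shifted derivatives of $\varphi$ of positive order have integral zero.

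*Bounds in $\mathbb H$ and $\|\cdot\|_*$.* The function $F_1(\zeta^2)$ and its first two derivatives are $O((1+|\zeta|)^2\Lambda)$ in $\mathbb H$. It vanishes at the origin together with its gradient. This proves the first bound of part 3 everywhere, and the next two for $|\zeta|\le1$. For $|\zeta|\ge1$, these two follow by integrating (5) against kernels of integral zero. The first bound of part 3 also yields $[G]_r\lesssim\mu$.

*Bounds in variation.* At real points $v=(a,b)$, (5) gives
$$\|\Phi-\Phi*\varphi\|_{\rm var}\lesssim1+|a|\wedge|b|,\qquad \|\partial_a^i(\Phi*\varphi)\|_{\rm var}\lesssim1+|a|\quad(i=1,2).$$
The first derivative vanishes at $a=0$ by evenness, so it is $O(|a|)$. Since $\partial_p=(2a)^{-1}\partial_a$, we obtain $\|\partial_pF_1\|_{\rm var}\lesssim1$.

*Bounds in $L^1(\tau)$.* Apply (6) with $\tilde p=(1+|a|)^2$ and $\tilde q=(1+|b|)^2$. It shows that $\Phi(v-w)$ differs from the polynomial $w\mapsto L((a-w_1)^2,(b-w_2)^2)$ by $O((1+|w|)^4)$ in $\|\cdot\|_1$. Therefore
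$$\|(\Phi-\Phi*\varphi)(v)\|_1\lesssim1,\qquad\|\partial_a^i(\Phi*\psi)(\zeta)\|_1\lesssim\Lambda\quad(i=0,1,2).$$
This completes part 3. Using evenness again, $\|\partial_pD_1\|_1\lesssim(1+p)^{-1/2}$.

The remaining claims follow by combining the variation and $L^1(\tau)$ bounds through (4). Here we use that $D_\omega$ is the difference of two functions of the form $F-F_{\omega'}$ with $\omega'\asymp\omega$. $\blacksquare$

## Appendix B. Proof of the Bias Bounds

### B.1 Tails and Poincaré Inequalities

**Lemma 11.** *Let $\mu=p+q$ or $\mu=p_j+q_j$. Then $\int\mu^s\lesssim1$ for $\frac14\le s\le1$. For $0<u\le1$,*
$$u^{-1}\int\mu\wedge u\le\int1\wedge(\mu/u)^{1/4}\lesssim(\log(e/u))^{d/2}.$$

**Proof.** By subadditivity, it suffices to treat one density $f$. Subgaussianity gives $\int fe^{c|x-x_0|^2}\lesssim1$ for some $x_0$ and some $c=c(K)>0$. Averaging over cubes moves mass by at most $\sqrt d$, so it preserves this property with $c/2$. Hölder's inequality then gives $\int_{|x-x_0|>\ell}f^{1/4}\lesssim e^{-c'\ell^2}$.

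For the first claim, take $\ell=0$ and use $f^s\le f^{1/4}+f$. For the second, take $\ell^2=\log(e/u)/(4c')$ and bound the integrand by $1$ inside the ball. $\blacksquare$

Put $\kappa=1/(2d+2)$ and $w_u(y)=\min(y/u,u/y)^\kappa$, and let $H_u(y)=\int_0^yw_u$.

**Lemma 12.** *Let $p\ge0$ belong to $W^{1,1}(C)$, where $C$ is a cube of side $h$, and let $\bar p$ be its mean. Then, uniformly in $u>0$,*
$$\int_C|p-\bar p|+\int_C{\rm kl}(p,\bar p)\lesssim h\int_C|\nabla p|,\qquad\int_C|H_u(p)-H_u(\bar p)|\lesssim h\int_Cw_u(p)\,|\nabla p|.$$

**Proof.** We may assume $h=1$ and $\bar p>0$. Let $s=1/(1-\kappa)$, so that $s\le d/(d-1)$. The Sobolev–Poincaré inequality states that $\|g-c\|_{L^s(C)}\lesssim\int_C|\nabla g|$ when $c$ is the mean or a median of $g$.

With $f=p/\bar p$, Jensen's inequality gives
$$\int f\log f\le\kappa^{-1}\log\|f\|_{L^s}\le\kappa^{-1}\|f-1\|_{L^s}.$$
The first claim follows.

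For the second claim, drop the index $u$. We have $w(y)\le w(x)\max(x/y,y/x)^\kappa$, and hence
$$|H(x)-H(y)|\asymp w(x\vee y)\,|x-y|.$$
Let $c$ be a median of $p$. Then $c\le2\bar p$, and
$$\|H(p)-H(c)\|_{L^s}\lesssim I:=\int w(p)|\nabla p|.$$
It remains to bound $|H(\bar p)-H(c)|$.

Let $E=\{p\vee c\ge\bar p/2\}$. We claim that $|\bar p-c|\le2\int_E|p-c|$. If $c\ge\bar p/2$, then $E=C$ and the claim is clear. Otherwise $p-c\le(\bar p-c)/2$ outside $E$, and the claim follows by integrating $p-c$.

On $E$ we have $w(\bar p)\le w(p\vee c)(2+p/\bar p)^\kappa$. Consequently,
$$|H(\bar p)-H(c)|\lesssim w(\bar p)\,|\bar p-c|\lesssim\int|H(p)-H(c)|\,(2+p/\bar p)^\kappa\le3^\kappa\|H(p)-H(c)\|_{L^s}\lesssim I.\qquad\blacksquare$$

We shall also use that, for $x\ge0$,
$$0\le\chi(x)\le1\wedge x^2,\qquad1-\chi(x)\lesssim1\wedge x^{-1},\qquad|\chi'(x)|\lesssim x\wedge x^{-3/2}.$$
Finally, put
$$b_j=h_j\delta_j^{1/r}=h_0^{1+1/r}\,2^{-j(1-(d+1)/r)}\,V_j^{1/r}.$$
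If $r>d+1$, then $\sum_jb_j\lesssim e_r$. If $r=d+1$, then $b_j=(V_j/n)^{1/(d+1)}\lesssim h_J$ for $j\le J$.

### B.2 Proof of Lemma 2

Since $D_{\omega_j}=F_{\omega_j}-F_{\omega_{j+1}}$,
$$F-\sum_jG_j=(F-F_{\omega_0})+\sum_{j<J}\big(1-\chi(p/u_j)\chi(q/u_j)\big)D_{\omega_j}.$$
The coefficient of $D_{\omega_j}$ is $O(1\wedge(u_j/m))$. By Lemma 11 and (2),
$$\sum_{j\le J}\int\mu\wedge\omega_j^{-2}\lesssim V_J\,\omega_J^{-2}\le h_J.$$
Together with Lemma 10(1), this settles $r=1$.

Let $r\ge d+1$, so that $\frac14\le\vartheta\le\frac12$. The bound in Lemma 10(1) is at most $\mu\wedge\omega^{-2}+\omega^{-1-1/r}m^\vartheta$. We have $\int m^\vartheta\lesssim1$ and
$$\omega_j^{-1-1/r}u_j^\vartheta=u_j\delta_j^{1+1/r}=b_j/V_j.$$
It follows that
$$[\mathcal A]_r\lesssim h_J+b_0+\sum_{j<J}\frac{b_j}{V_j}A_j,\qquad A_j=\int\min(m/u_j,\,u_j/m)^{1/4}dx.$$
Since $u_{j+1}\le u_j/8$, Lemma 11 gives
$$\sum_{j\le k}A_j\lesssim\int1\wedge(m/u_k)^{1/4}\lesssim V_k.$$

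If $r>d+1$, then $\sum_jb_jA_j/V_j\lesssim\sum_jb_j\lesssim e_r$.

If $r=d+1$, the indices with $2^i\le1+j<2^{i+1}$ contribute $O(n^{-1/r}2^{id/(2r)})$. Summing over $i$ gives $O((V_J/n)^{1/r})=O(h_J)$. $\blacksquare$

### B.3 Proof of Lemma 3

*The finest grid.* Lemmas 10(2) and 12 give $\|T_J\|_{\rm var}\lesssim h_J$.

Replacing $F_{\omega_J}$ by $F$ in $T_J$ costs $O(V_J\omega_J^{-2})=O(h_J)$ in $\|\cdot\|_1$, by Lemmas 10(1) and 11. After this replacement, a cube on which $p_J$ or $q_J$ vanishes contributes zero. On any other cube $C$, let $L$ be the linearization at $(p_J,q_J)$. By linearity, $\int_CF(p_J,q_J)=\int_CL(p,q)$. So (6) and Lemma 12 yield
$$\Big\|\int\big(F(p_J,q_J)-F(p,q)\big)\Big\|_1\le\int{\rm kl}(p,p_J)+\int{\rm kl}(q,q_J)\lesssim h_J.$$
By (4), $[T_J]_r\lesssim h_J$ for all $r$.

*The other grids.* Let $j<J$ and $x=p/u_j$, so that $\omega_j^2p=x/\delta_j^2$. Lemma 10 and $\delta_j\le1$ give, uniformly in $q$,
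$$[\partial_pG_j]_r\lesssim\chi(x)\,\delta_j^{1/r}x^{-1/(2r)}+|\chi'(x)|\,\delta_j^{1+1/r}(1+x)^\vartheta\lesssim\delta_j^{1/r}\min(x,1/x)^{1/(2r)}.$$
The symmetric bound holds for $\partial_qG_j$.

If $r>d+1$, the first part of Lemma 12 gives $[T_j]_r\lesssim b_j$, and these bounds sum to $O(e_r)$.

If $r\le d+1$, then $[\partial_pG_j]_r\lesssim\delta_j^{1/(d+1)}w_{u_j}(p)$. Change one argument at a time and apply the second part of Lemma 12:
$$\begin{aligned}[T_j]_r&\lesssim\delta_j^{1/(d+1)}\int\Big(|H_{u_j}(p)-H_{u_j}(p_j)|+|H_{u_j}(q)-H_{u_j}(q_j)|\Big)\\&\lesssim h_J\int\Big(w_{u_j}(p)|\nabla p|+w_{u_j}(q)|\nabla q|\Big).\end{aligned}$$
Since $\sum_jw_{u_j}(y)\lesssim1$ for every $y\ge0$, the sum over $j$ is $O(h_J)$. $\blacksquare$

## Appendix C. Proof of the Deviation Bound

**A variance identity.** Let $G$ be entire and $\mathbb H$-valued, with growth at most $e^{O(1+\sqrt{|z|})}$. Let $Z\sim{\rm Poi}(Mp)$ and $Z'\sim{\rm Poi}(Mq)$ be independent. Let $W=(W_1,W_2)$ have independent standard complex Gaussian entries. Then $\mathbb E\,U_MG(Z,Z')=G(p,q)$. Moreover, for every continuous Hilbertian seminorm on $\mathbb H$,
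$$\mathbb E\|U_MG(Z,Z')-G(p,q)\|^2=\mathbb E\|\Delta\|^2,\tag{7}$$
where
$$\Delta=G\big(p+\sqrt{p/M}\,W_1,\ q+\sqrt{q/M}\,W_2\big)-G(p,q).$$

This is a form of the classical Charlier expansion. To check it, put $x=Mp$ and note that
$$\mathbb E(Z)_k(Z)_l=\sum_i\binom ki\binom li\,i!\,x^{k+l-i}=\mathbb E\,(x+\sqrt x\,W_1)^k\,\overline{(x+\sqrt x\,W_1)^l}.$$
So the first and second moments on both sides agree term by term. The series converge absolutely by Cauchy's estimates.

**One cube.** Put $v=(\sqrt p,\sqrt q)$, and let $v+z$ be the vector of principal square roots of the two perturbed arguments. A principal root satisfies $|\sqrt y+\sqrt p|\ge\max(\sqrt p,|\sqrt y-\sqrt p|)$. Therefore
$$|z|\le|W|/\sqrt M,\qquad|z|\,(|v|+|z|)\le2\sqrt{\mu/M}\,|W|.$$

The function $y\mapsto\chi(y^2)$ and its derivative are $O(e^{4|{\rm Im}\,y|})$, and $u_j^{-1/2}\le\omega_j$. By Lemma 10(3) and the product rule,
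$$\|G_j(\zeta^2)\|_{\mathbb H}\lesssim|\zeta|^2e^{10\omega_j|{\rm Im}\,\zeta|},\qquad\|\nabla_\zeta G_j(\zeta^2)\|_*\lesssim|\zeta|\,e^{10\omega_j|{\rm Im}\,\zeta|}.$$
Take $G=G_j$ and $M=M_j$, and put $Y=(1+|W|)\,e^{10\omega_j|W|/\sqrt{M_j}}$. We obtain
$$\|\Delta\|_*\lesssim\sqrt{\mu/M_j}\;Y,\qquad\|\Delta\|_{\mathbb H}\lesssim\big(\mu+\sqrt{\mu/M_j}\big)Y,\qquad\mathbb EY^2\lesssim e^{200\omega_j^2/M_j}\le N^{1/10}.\tag{8}$$

**The uniform bound.** Let $\xi_j$ be the contribution of grid $j$ to $\xi$. It is a sum of independent centered terms. If $\mu_C$ denotes the mean of $p+q$ on $C$, then $\sum_Ch_j^d\mu_C=2$.

The sine coefficients of a curve $g\in\mathbb H$ satisfy $|c_k(g)|\lesssim\|g\|_{\rm var}/k$ and $\sum_kk^2|c_k(g)|^2\lesssim\|g\|_{\mathbb H}^2$. Summing (7) over cubes and using (8),
$$\mathbb E|c_k(\xi_j)|^2\lesssim k^{-2}N^{-9/10},\qquad\mathbb E\|\xi_j\|_{\mathbb H}^2\lesssim N^{1/10}.$$
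Since $\|g\|_\infty\lesssim\sum_{k\le N}|c_k(g)|+N^{-1/2}\|g\|_{\mathbb H}$, we get $\mathbb E\|\xi_j\|_\infty\lesssim N^{-9/20}\log N$. There are $O(\log N)$ grids, which proves the first claim of Lemma 4.

**Dimension one.** Use the Hilbertian norm $\|g\|_\circ^2=\int|g|^2(t(1-t))^{-3/2}dt$. It satisfies
$$\|g\|_1+\|g\|_2\lesssim\|g\|_\circ\lesssim\|g\|_*,\qquad\|g\|_\circ^2\le\|g\|_1\|g\|_*.$$
For $j<J$, Lemma 10(3) gives $\|\Delta\|_1\lesssim\omega_j^{-2}Y\lesssim Y/M_j$. Since $M_j\gtrsim N^{2/5}$ when $d=1$, Lemma 11 yields
$$\mathbb E\|\xi_j\|_\circ^2\lesssim N^{1/10}\,h_jM_j^{-3/2}\int\sqrt{p_j+q_j}\lesssim N^{-11/10}.$$

On the finest grid, telescope $F_{\omega_J}$ into one term $F_{\omega'}$ with $\omega'^2\le M_J$, plus $O(\log N)$ terms $D_\omega$ with $M_J\le\omega^2\le\omega_J^2$. Each $D_\omega$ obeys the bound just proved. For $F_{\omega'}$, (8) holds with $\omega'$ in place of $\omega_j$, so $\mathbb EY^2\lesssim1$ and the variance is $O(1/N)$. The triangle inequality gives $\mathbb E\|\xi\|_\circ\lesssim N^{-1/2}$. $\blacksquare$

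## Appendix D. Proof of the Lower Bounds

We use piecewise constant densities $f$ whose total variation and exponential moment $\int fe^{c|x|^2}$ are bounded by constants depending only on $d$, for some $c=c(d)>0$. Convolution with a smooth kernel of shrinking compact support turns such pairs into members of a fixed class $\mathcal M_{R_0,K_0}$.

As the support shrinks, the laws of the samples converge in total variation, and the curves converge in every $\|\cdot\|_r$. Risks for losses truncated at a constant therefore converge, so lower bounds transfer to $\mathcal M_{R_0,K_0}$. A dilation preserves the curves and maps $(R_0,K_0)$ to $(R_0/a,aK_0)$. We may thus take $C_d=R_0K_0$.

### D.1 Two Priors

Let $\phi\ge0$ be smooth, even and supported in $[-\frac12,\frac12]$. Normalize it so that $g(x)=(\int\phi(s)e^{isx}ds)^2$ is a probability density. Then $g$ is an even Schwartz function, and $\hat g\ge0$ is supported in $[-1,1]$. By Plancherel's theorem, $\int|g(x+iy)|\,dx\le e^{|y|}$.

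The functions $g_\pm(x)=g(x)(1\pm\cos2x)$ are probability densities with the same moments. Write $\mathbb E_\pm$ for expectation under $X\sim g_\pm$, and set
$$\theta=\theta(X)=\frac{(1+\delta X)^2}{1+\delta^2\,\mathbb E_\pm X^2},\qquad0<\delta\le1.$$
Then $\mathbb E_\pm\theta=1$ and $\mathbb E_\pm(\theta-1)^2\lesssim\delta^2$. Define also
$$A(\theta)=\int_0^\infty(\lambda\wedge1)(\lambda\theta\wedge1)\,\lambda^{-2}d\lambda.$$

**Lemma 13.** *There are constants $c,\delta_*>0$ such that the following hold for $\delta\le\delta_*$.*

1. *For every $M>0$, the two mixtures of ${\rm Poi}(M\theta)$ are within $\exp(-1/(8M\delta^2))$ in total variation.*
2. *$(\mathbb E_+-\mathbb E_-)(\lambda\theta\wedge1)\ge c\delta$ whenever $|\lambda-1|\le c\delta$.*
3. *$(\mathbb E_+-\mathbb E_-)A(\theta)\ge c\delta^3$.*

**Proof.** Let $\pi_k=e^{-M\theta}(M\theta)^k/k!$, viewed as an entire function of $X$. Then
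$$\sum_k|\pi_k(x+iy)|=e^{M(|\theta|-{\rm Re}\,\theta)}\le e^{2M\delta^2y^2}.$$
The total variation distance is at most $\sum_k|\int\pi_k(x)g(x)e^{2ix}dx|$. Shifting the contour to height $y>0$ bounds it by $e^{-y+2M\delta^2y^2}$. Taking $y=1/(4M\delta^2)$ proves part 1.

Up to positive constants,
$$|x|=\int_0^\infty\frac{1-\cos sx}{s^2}\,ds,\qquad|x|^3=\int_0^\infty\frac{\cos sx-1+s^2x^2/2}{s^4}\,ds.$$
For $s\ge0$, we have $(\mathbb E_+-\mathbb E_-)\cos sX=\hat g(s-2)\ge0$. Hence
$$(\mathbb E_+-\mathbb E_-)|X|<0<(\mathbb E_+-\mathbb E_-)|X|^3.$$

For $\lambda=1-2\delta y$ with $|y|\le1$,
$$\lambda\theta\wedge1=1+\delta(X-y)-\delta|X-y|+O(\delta^2(1+X^2)).$$
Part 2 follows by continuity in $y$.

Finally, $A(\theta)=2\theta-\theta\log\theta$ for $\theta\le1$, and $A(\theta)=2+\log\theta$ for $\theta\ge1$. So, uniformly for $z\ge-1$,
$$A(1+z)=2+z-\tfrac12z^2+\tfrac14z^3+\tfrac1{12}|z|^3+O(z^4).$$
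The polynomial terms have equal expectations under the two priors. Also, $|\theta-1|^3=8\delta^3|X|^3+O(\delta^4(1+X^6))$. This proves part 3. $\blacksquare$

### D.2 Proof of Lemma 5

**The parametric bound.** Let $P$ be uniform on a unit cube. Let $Q$ spread mass $a$ uniformly on that cube and mass $1-a$ on an adjacent one. Then $\alpha_\lambda=\lambda\wedge a$ and ${\rm AuC}=a$. Le Cam's two-point method with $a=\frac12$ and $a=\frac12+\frac14N^{-1/2}$ gives the bound $N^{-1/2}$.

**The construction.** Let $Q$ spread mass $1-\eta$ uniformly on $[-1,0]^d$ and mass $\eta$ uniformly on $[0,\ell]^d$. Cut the second cube into $S=(\ell/h)^d$ cubes of side $h$.

Draw $\theta_1,\dots,\theta_S$ independently from one of the two priors. Let $\tilde P$ be $Q$ with its density multiplied by $\theta_i$ on the $i$-th cube. Set $P=\tilde P/T$, where $T=\tilde P(\mathbb R^d)$.

We use two choices of parameters. In both, $c_1>0$ is a small constant and $h$ is rounded down so that $\ell/h$ is an integer.

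| | $\ell$ | $\eta$ | $\delta$ | $h$ |
|---|---|---|---|---|
| Bulk | $1$ | $1/2$ | $h$ | $c_1(N\log N)^{-1/(d+2)}$ |
| Tail | $\sqrt{\log N}$ | $h$ | $\delta_*$ | $c_1\big(\ell^d/(N\log N)\big)^{1/(d+1)}$ |

In both cases $S\to\infty$, $S\le N^2$, $\eta\delta\le h$ and $\mathbb E_\pm|T-1|\lesssim\eta\delta/\sqrt S$.

**Membership in the class.** With probability $1-o(1)$, we have $|T-1|\le\frac14$ and $S^{-1}\sum_i|\theta_i-1|\lesssim\delta$. Both densities then have total variation $O(1+\eta\delta/h)=O(1)$. Their exponential moments are $O(1+\eta e^{cd\ell^2})$, which is $O(1)$ for $c=1/(2d(d+1))$. These constants depend only on $d$.

**Indistinguishability.** Consider a Poisson process with intensity $2N\tilde P$. Its counts in the small cubes are sufficient statistics, with laws ${\rm Poi}(M\theta_i)$, where $M=2N\eta/S$. For small $c_1$, we have $M\delta^2\le1/(24\log N)$. By Lemma 13(1), the two mixture laws of the process are within $SN^{-3}=o(1)$ in total variation.

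With probability $1-o(1)$ the process has at least $N$ points, and $N$ of them chosen at random form a sample from $P$. The sample from $Q$ does not depend on the prior. So the two mixture laws of the data are within $o(1)$ in total variation.

**Separation.** Put
$$\tilde\alpha_\lambda=(1-\eta)(\lambda\wedge1)+\frac\eta S\sum_i(\lambda\theta_i\wedge1).$$
Then $\alpha_\lambda=\tilde\alpha_{\lambda/T}$, so $\alpha_\lambda/\tilde\alpha_\lambda$ lies between $1$ and $1/T$.

Let $I$ be the interval of slopes in Lemma 13(2). For $\lambda\in I$,
$$\mathbb E_\pm|\alpha_\lambda-\mathbb E_\pm\tilde\alpha_\lambda|\lesssim\eta\delta/\sqrt S,\qquad(\mathbb E_+-\mathbb E_-)\tilde\alpha_\lambda\gtrsim\eta\delta .$$
By Markov's inequality, there are events of probability $1-o(1)$ under the two priors on which the values of $\int_I\alpha_\lambda\,d\lambda$ are separated by a constant times $\eta\delta^2$. Since $\tau(I)\asymp\delta$, Hölder's inequality shows that the corresponding curves are separated in $\|\cdot\|_r$ by a constant times $\eta\delta^{1+1/r}$.

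For the AuC, use the tail parameters. When $S^{-1}\sum_i\theta_i\le2$, expanding the square gives
$${\rm AuC}=(1-\eta)^2+\frac{\eta(1-\eta)}S\sum_iA(\theta_i)+O(\eta^2+|T-1|).$$
By Lemma 13(3) and the law of large numbers, the values under the two priors are separated by a constant times $\eta$, with probability $1-o(1)$.

**Conclusion.** An estimator whose error is less than half the separation identifies the prior. Under at least one prior, this must fail with probability at least $\frac12-o(1)$. The tail parameters give the second bound of Lemma 5, for both the curve and the AuC. The bulk parameters give the third bound. $\blacksquare$

With the bulk parameters, $\alpha_1$ itself is separated by a constant times $h$. This justifies the comment after Corollary 9.

### D.3 Proof of Proposition 7

Let $M$ be $N$ times the volume of the ball of radius $\sigma$, and let $M_0=M_0(d)$ be a large constant. We use $\mathbb E\|g\|_r\ge\|\mathbb Eg\|_r$ on two examples.

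*Equal distributions.* Let $P=Q$ be uniform on $[0,1]^d$, and let $\sigma\le\frac14$. For $t\le\frac12$,
$$B(t)-\hat B_\sigma(t)=\int\big(t\hat p-(1-t)\hat q\big)_+\,dx .$$
At each $x\in[\frac14,\frac34]^d$, the variables $M\hat p(x)$ and $M\hat q(x)$ are independent binomials with mean $M$ and success probability at most $\frac12$.

If $M\le M_0$, the integrand has expectation at least $t\,\mathbb P(\hat q(x)=0)\gtrsim t$. The risk is then bounded below by a constant.

If $M>M_0$, the Berry–Esseen theorem gives $\hat p(x)\ge1+M^{-1/2}$ and $\hat q(x)\le1$ with probability bounded below. The expected error is then $\gtrsim M^{-1/2}$ whenever $0\le1-2t\le M^{-1/2}/8$. So the risk is $\gtrsim M^{-(1+1/r)/2}$.

*Disjoint distributions.* Let $P$ and $Q$ be uniform on adjacent unit cubes, so that $B=0$.

Suppose $\sigma\le\frac14$ and $M>M_0$. On a slab of volume $\gtrsim\sigma$ along the common face, both $\mathbb E\hat p$ and $\mathbb E\hat q$ are bounded below. By Chebyshev's inequality, so is $\mathbb E(\hat p\wedge\hat q)$. The risk is therefore $\gtrsim\sigma$.

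Suppose $\sigma>\frac14$. The same argument gives $\mathbb E(\hat p\wedge\hat q)\gtrsim\sigma^{-d}$ within distance $\sigma/2$ of the center of the face. The risk is then bounded below by a constant.

In every case, the worst-case risk is at least a constant times
$$1\wedge\max\{\sigma,\ (N\sigma^d)^{-(1+1/r)/2}\}.$$
Minimizing over $\sigma$ proves the claim. $\blacksquare$

## References

- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
- Y. Han, J. Jiao and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177, 2020.
- Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48, 2020.
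- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64, 2018.
- G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
- L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi and Z. Harchaoui. Divergence frontiers for generative models: sample complexity, quantization effects, and frontier integrals. *NeurIPS*, 2021.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, 1995.
- K. Pillutla et al. MAUVE scores for generative models: theory and practice. *J. Mach. Learn. Res.* 24, 2023.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
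- M. Reid and R. Williamson. Information, divergence and risk for binary experiments. *J. Mach. Learn. Res.* 12, 2011.
- M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet and S. Gelly. Assessing generative models via precision and recall. *NeurIPS*, 2018.
- L. Simon, R. Webster and J. Rabin. Revisiting precision and recall definition for generative model evaluation. *ICML*, 2019.
- B. Sykes, L. Simon, J. Rabin and J. Fadili. A new perspective on precision and recall for generative models. arXiv:2511.02414, 2025.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
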